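# Nearly Tight Second-Order Bounds for Worst-Case Compressive Sensing with Regular Scalar Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering every $K$-sparse vector in the unit ball of $\mathbb R^N$, to within Euclidean error $2^{-P}$, from nonadaptive linear measurements that are separately quantized into intervals and separately encoded. The matrix, quantizers, codes and decoder are otherwise arbitrary. Let $\lambda=\log(N/K)$. For $N\ge2^{11}K$ and $P\ge3$, the least worst-case number of bits is $K(P+\rho^*)$, where
$$c\,\Psi/\log\Psi\le\rho^*\le C\,\Psi,\qquad \Psi=\lambda+\min\{\sqrt{P\lambda},\,K\lambda,\,N/K\}.$$
If also $\lambda\le P\le\min\{K,N/K\}$, then $c\sqrt{P\lambda/\log P}\le\rho^*\le C\sqrt{P\lambda}$. Scalar quantization therefore matches the leading term of vector quantization when $P/\lambda\to\infty$, but in this range it pays a second-order term that grows nearly as the square root of the precision. The upper bounds are attained with polynomial-time decoding.

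## I. Introduction

A $K$-sparse signal in the unit ball of $\mathbb R^N$ can be described to within error $2^{-P}$ by about $KP+K\lambda$ bits, where $\lambda=\log(N/K)$. One names the support and quantizes the nonzero entries. A compressive sensing (CS) device does not see the support. It computes $m$ linear measurements and, in the simplest architecture, digitizes each of them separately. A basic question is how many bits this restriction costs.

Dai, Pham and Milenkovic [1] studied the question through distortion rate functions. For a total of $B$ bits, their upper bounds on the squared error decay as $2^{-2B/m}$, while their vector quantization lower bound decays as $2^{-2B/K}$. The inefficiency of scalar quantization is also discussed in [2], [3], [4]. Recovering all sparse signals requires $m\ge2K$, so a loss of at least a factor two in rate appears unavoidable.

The standard efficient methods lose more. They use on the order of $K\lambda$ measurements of roughly $P$ bits each [5], [6]. Vandermonde measurements are analyzed in [7], with a total of $O(KP+K^2\lambda)$ bits for signals of dynamic range $2^P$. The scheme of [8] uses $O(K(P+\log N))$ bits and succeeds with high probability for each fixed signal. Other work obtains exponential error decay by changing the architecture, through disconnected quantization cells [9], adaptive thresholds [10] or noise shaping [11]. The lower bounds surveyed in [4] count quantization cells. To our knowledge, even the leading constant of the optimal worst-case cost has not been determined when the matrix and the bit allocation are both free.

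We determine the leading term at high precision, and we determine the second-order term up to a logarithmic factor for $N\ge2^{11}K$ and $P\ge3$. The factor two can be avoided. It suffices to quantize slightly more than $K$ measurements finely and to spend two bits on each of the others. However, using only $k$ extra fine measurements takes about $K^2\lambda/k$ coarse ones. Balancing $kP$ against $K^2\lambda/k$ gives an overhead of $K\sqrt{P\lambda}$ bits. Our main result is a converse which shows that, up to a logarithm and as long as $m$ is small compared with $N$, every matrix and every choice of interval quantizers faces this tradeoff.

Several ingredients come from earlier work. Locating the support with one group of measurements and estimating amplitudes with another appears in [12], [13]. Supersets of the support were used for this purpose in [14] and studied further in [15]. Our rule for growing the superset follows Viderman's expander decoder [16], its error analysis uses an argument of [17], and saturated measurements are discarded as in [18]. The combinatorial part of the converse is a many-element version of a problem on families of linear orders studied by Dushnik [19] and Kierstead [20]. Its counting step is inspired by the "own subset" method for cover-free families [21], [22]. Cover-free families were used for lower bounds on one-bit support recovery in [13].

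Section II fixes the model. Section III states the bounds and explains the converse. Section IV describes the measurement system and its reconstruction algorithm. The proofs are in the Appendix.

## II. Preliminaries

### A. Compressive Sensing

Logarithms are to base two, and $c,C$ denote positive absolute constants. The signal class is
$$\Sigma=\{\mathbf x\in\mathbb R^N:\ \|\mathbf x\|_0\le K,\ \|\mathbf x\|_2\le1\}.$$
The measurements are $\mathbf y=\mathbf\Phi\mathbf x$, where $\mathbf\Phi\in\mathbb R^{m\times N}$ has rows $\boldsymbol\varphi_i$ and entries $\varphi_{ij}$. A subscript $S\subset[N]$ on a vector keeps the entries in $S$ and sets the others to zero.

**Assumptions I** (in force throughout): $N\ge2K$, and the target error is $\epsilon=2^{-P}$ with $P\ge3$. We write $\lambda=\log(N/K)$.

### B. Scalar and Vector Quantization

**Definition 1.** A *scalar system* consists of a matrix $\mathbf\Phi$ and, for each row $i$:

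1. a regular quantizer, that is, a partition of $\mathbb R$ into at most countably many intervals, called cells;
2. codeword lengths $\ell_i(\mathcal R)\ge1$ for its cells, with $\sum_{\mathcal R}2^{-\ell_i(\mathcal R)}\le1$.

The output for $\mathbf x$ is the list of cells containing $y_1,\dots,y_m$. The *cost* $B$ is the supremum over $\mathbf x\in\Sigma$ of the total codeword length. The system has *accuracy* $\epsilon$ if some decoder maps the output of every $\mathbf x\in\Sigma$ to an estimate $\hat{\mathbf x}$ with $\|\hat{\mathbf x}-\mathbf x\|_2\le\epsilon$.

A system is *fixed-rate* if each $\ell_i$ is constant, although the constant may depend on $i$. The definition also covers quantizers followed by separate prefix codes, as in [1, Sec. III-B]. It does not cover joint encoding of several measurements.

The *redundancy* of a system with accuracy $2^{-P}$ is
$$\rho=B/K-P,$$
and $\rho^*=\rho^*(N,K,P)$ is the infimum of $\rho$ over all such systems.

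For comparison, a vector quantizer can recover $\mathbf x$ from $2K$ generic measurements and encode it directly. Covering each of the $\binom NK$ unit balls by $(3/\epsilon)^K$ balls of radius $\epsilon$ gives redundancy at most $\lambda+5$, for every $P$.

## III. Distortion Analysis

### A. Redundancy of Scalar Quantization

Define
$$\Psi=\lambda+\min\{\sqrt{P\lambda},\ K\lambda,\ N/K\}.$$

**Theorem 1.** Suppose that Assumptions I hold and $N\ge2^{11}K$. Then
$$c\left(\lambda+\min\left\{\sqrt{\frac{P\lambda}{\log\Psi}},\ \frac{K\lambda}{\log\Psi},\ \frac NK\right\}\right)\le\rho^*\le C\,\Psi. \tag{1}$$
If in addition $\lambda\le P\le\min\{K,N/K\}$, then
$$c\sqrt{P\lambda/\log P}\le\rho^*\le C\sqrt{P\lambda}. \tag{2}$$
The upper bounds are attained by uniform quantizers with polynomial-time decoders. Fixed-rate systems attain redundancy at most $C(\lambda+\min\{\sqrt{P\lambda},K\lambda\})$.

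The upper bound rests on the construction of Section IV. The lower bound follows from the next statement.

**Theorem 2.** Suppose that Assumptions I hold and $N\ge2^{11}K$. Every scalar system with accuracy $2^{-P}$ has $\rho\ge\lambda/2$. Moreover, $\mu=11\rho$ satisfies at least one of
$$\mu^2\log\mu\ge2^{-14}P\lambda,\qquad \mu\log\mu\ge2^{-13}K\lambda,\qquad \mu\ge\frac N{22K}. \tag{3}$$

The proof, in Appendix A, has two steps. First, any matrix with few rows has a set $W$ of $2u$ columns that is dominated, row by row, by a disjoint set $S$ of $K-u$ columns. Second, a random signal on $S$ masks small perturbations on $S\cup W$, in the sense that almost no measurement with a short codeword notices them. Every vector on $S\cup W$ is the difference of two perturbations that preserve $K$-sparsity. Hence about $K+u$ codewords must have length close to $P$. A system must therefore pay either for many rows or for $u$ extra long codewords.

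**Remark 1.** The bounds do not match exactly. The gap is a factor $O(\sqrt{\log P})$ in (2) and $O(\log\Psi)$ in general, and it affects only the redundancy. We have not optimized the constants.

### B. Equal Rates and Dense Matrices

The construction uses unequal rates and sparse rows. With equal rates, or with a matrix such as a Bernoulli matrix, a factor of essentially two is lost at high precision.

**Proposition 1.** Under Assumptions I, consider a scalar system with accuracy $2^{-P}$.

1. If all codewords of all quantizers have the same length, then $B\ge2KP-CK\log P$.
2. If all entries of $\mathbf\Phi$ have the same nonzero magnitude, then $B\ge(2K-1)P-CK\log P$.

The proof is in Appendix B.

### C. Average Distortion

Let $\mathbf X$ have a uniformly random support of size $K$ and i.i.d. standard Gaussian nonzero entries, as in [1]. Let $D^*(B)$ be the infimum of $\mathrm E\|\hat{\mathbf X}-\mathbf X\|_2^2$ over fixed-rate scalar systems with at most $B$ bits.

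**Corollary 1.** If $N\ge2K$ and $B/(K\lambda)\to\infty$, then
$$D^*(B)=K\,2^{-(2+o(1))B/K}.$$

Thus scalar quantizers reach the exponent of the vector quantization lower bound in [1, Theorem 4], once the matrix and the bit allocation are designed together. The proof is in Appendix D. Theorem 2 concerns worst-case error only, and we do not claim a square-root lower bound for average distortion.

## IV. Reconstruction Algorithm for Quantized CS

Fix an integer $1\le k\le K$ and put
$$d=\left\lceil\frac{10K\lambda}{k}\right\rceil,\quad \kappa=7\sqrt\lambda,\quad \delta=2^{-30K\lambda/k},\quad \Delta=\frac{\delta\epsilon}4,\quad \theta=\frac{\delta\epsilon}{24\kappa K}.$$
The matrix has two blocks.

*Coarse measurements.* There are $d$ groups, each consisting of $2^{17}K$ tests. Every coordinate $j$ joins one uniformly random test in each group, independently. Let $\Gamma(j)$ be its set of tests, and let $\Gamma(V)=\bigcup_{j\in V}\Gamma(j)$. A test measures the sum of its coordinates. Its cells are $(-\infty,-\theta)$, $[-\theta,\theta]$ and $(\theta,\infty)$, so it uses two bits. A test is *active* if its value falls in an outer cell.

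*Fine measurements.* The second block $\mathbf G$ has $K+3(k-1)$ rows with i.i.d. standard Gaussian entries. Each measurement is rounded to the nearest level in $\{-n_0\Delta,\dots,n_0\Delta\}$, where $n_0=\lceil\kappa\sqrt{K/k}/\Delta\rceil+2$. It is *saturated* if the result is $\pm n_0\Delta$.

Entries of opposite signs can cancel in a test, so an inactive test does not exclude its coordinates from the support. The decoder therefore stops trusting an inactive test as soon as that test contains a listed coordinate.

**Algorithm 1.**

**Input:** the set $\mathcal A$ of active tests and the quantized fine measurements $\hat{\mathbf y}$.

**Initialization:** $\hat T=\emptyset$.

**Iteration:** While some $j\notin\hat T$ has at least $d/2$ of its tests in $\mathcal A\cup\Gamma(\hat T)$, add $j$ to $\hat T$.

**Output:** the vector $\hat{\mathbf x}$ supported on $\hat T$ that minimizes $\|\mathbf G_I\hat{\mathbf x}-\hat{\mathbf y}_I\|_2$, where $I$ is the set of unsaturated rows.

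**Theorem 3.** Under Assumptions I, this fixed-rate system has $O(K^2\lambda/k)$ rows and cost
$$B\le KP+3(k-1)P+CK^2\lambda/k. \tag{4}$$
With probability at least $3/4$ over the matrix, Algorithm 1 achieves $\|\hat{\mathbf x}-\mathbf x\|_2\le2^{-P}$ for all $\mathbf x\in\Sigma$ simultaneously. This remains true if each measurement is perturbed by at most $\theta/2$ before quantization. Decoding takes $O(dN+K^3)$ arithmetic operations.

The proof is in Appendix C.

## Appendix

### A. Proof of Theorem 2

Every system with accuracy $\epsilon\le1/8$ has $m\ge2K$. Otherwise $\ker\mathbf\Phi$ contains a $2K$-sparse unit vector, which is the difference of two members of $\Sigma$ with equal measurements.

#### 1) A volume bound

**Lemma 1.** If $\lambda\ge11$, then $\rho\ge\lambda/2$.

*Proof.* By Kraft's inequality, at most $2^B$ outputs occur on $\Sigma$. So $\Sigma$ is covered by at most $2^B$ balls of radius $\epsilon$.

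Consider the vectors with exactly $K$ nonzero entries, all of magnitude between $1/(2\sqrt K)$ and $1/\sqrt K$. Their total $K$-dimensional volume is $\binom NKK^{-K/2}\ge2^{K\lambda}K^{-K/2}$.

If two of them, with supports $T$ and $T'$, lie in one ball, then $|T\triangle T'|/(4K)\le1/16$. Hence $|T'\setminus T|\le K/8$. A ball therefore meets at most $2^K(8eN/K)^{K/8}$ of the supports, each in volume at most $(2\pi e/K)^{K/2}\epsilon^K$. Comparing volumes gives $B\ge KP+\frac78K\lambda-4K$, and the claim follows. ∎

#### 2) Masked columns force long codewords

We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Definition 2.** Let $0\le u<K$ be an integer and let $\gamma\ge1$. Disjoint sets $S,W\subset[N]$ form a *$(u,\gamma)$-masked pair* if $|S|=K-u$, $|W|=2u$, and
$$\sum_{i=1}^m\frac{\|\boldsymbol\varphi_{i,W}\|_2^2}{\|\boldsymbol\varphi_{i,S}\|_2^2}\le\gamma m.$$

Every matrix has a $(0,1)$-masked pair, with $W=\emptyset$.

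**Lemma 2.** Suppose that a system with accuracy $2^{-P}$ has a $(u,\gamma)$-masked pair, and put $U=K+u$. For some $\mathbf x\in\Sigma$, the $U$ longest codewords have total length at least
$$U\left(P-3\log\frac mK-\frac12\log\gamma-17\right).$$

*Proof.* A row that vanishes on $S$ also vanishes on $W$, so it measures zero on every signal used below. Rescale each other row, together with its cells, so that $\|\boldsymbol\varphi_{i,S}\|_2=1$.

For each power of two $g$ with $1\le g\le K$, define
$$\tau_g=P-3\log\frac mg-\frac12\log\gamma-6,\qquad \eta_g=\frac{4\epsilon\sqrt{8\gamma m}}g.$$

*Choice of the signal.* Let $\mathbf x$ be supported on $S$ with i.i.d. $\mathcal N(0,1/(16K))$ entries. Call a rescaled row *$g$-fragile* if its codeword has length at most $\tau_g$ and its cell does not contain $[y_i-\eta_g,y_i+\eta_g]$.

At most $2^{\tau_g}$ cells have codewords that short. Each is an interval, so its fragile part has measure at most $2\eta_g$. The density of $y_i$ is at most $2\sqrt K$. Since $K\le m/2$,
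$$\Pr(\text{row }i\text{ is }g\text{-fragile})\le4\sqrt K\,\eta_g2^{\tau_g}\le\frac{g^2}{2m^2}.$$
By Markov's inequality, the probability that at least $g$ rows are $g$-fragile is at most $g/(2m)$. These probabilities sum to at most $1/2$. Also $\Pr(\|\mathbf x\|_2>1/2)\le1/4$. We may therefore fix $\mathbf x$ with $\|\mathbf x\|_2\le1/2$ such that, for every $g$, at most $g-1$ rows are $g$-fragile.

*Claim: for every $g$, at least $U-2g+2$ codewords of $\mathbf x$ are longer than $\tau_g$.*

Suppose not. Let $E$ be the space of vectors supported on $S\cup W$ that are orthogonal to all rows with codewords longer than $\tau_g$ and to all $g$-fragile rows. Then
$$\dim E\ge U-(U-2g+1)-(g-1)=g.$$
Split $W$ into sets $W_1,W_2$ of size $u$. For $\mathbf h\in E$, put
$$\mathbf h'=\mathbf h_{S\cup W_1},\qquad \mathbf h''=-\mathbf h_{W_2},\qquad \mathbf M\mathbf h=(\mathbf\Phi\mathbf h',\mathbf\Phi\mathbf h'').$$
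The squared Frobenius norm of $\mathbf M$ is at most $\sum_i\|\boldsymbol\varphi_{i,S\cup W}\|_2^2\le2\gamma m$. Fewer than $g/2$ of its squared singular values can exceed $4\gamma m/g$. So there is a subspace $E'\subset E$ of dimension greater than $g/2$ on which
$$\|\mathbf M\mathbf h\|_2^2\le\frac{4\gamma m}g\|\mathbf h\|_2^2. \tag{5}$$

Consider the polyhedron $\{\mathbf h\in E':\|\mathbf M\mathbf h\|_\infty\le\eta_g\}$. If it is bounded, it has a vertex, at which at least $\dim E'$ coordinates of $\mathbf M\mathbf h$ have magnitude $\eta_g$. By (5), this vertex has norm at least $\eta_gg/\sqrt{8\gamma m}=4\epsilon$. Whether bounded or not, the polyhedron thus contains a vector $\mathbf h$ of norm exactly $4\epsilon\le1/2$.

The signals $\mathbf x+\mathbf h'$ and $\mathbf x+\mathbf h''$ belong to $\Sigma$, and their difference is $\mathbf h$. On the rows defining $E$ their measurements are equal. On every other row both measurements lie in the cell of $y_i$. They have the same output and are $4\epsilon$ apart, which contradicts the accuracy. The claim follows.

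*Summing the lengths.* For $1\le j\le U$, let $g$ be the largest power of two not exceeding $(j+1)/2$. Then $j/4<g\le K$. By the claim, the $(U+1-j)$-th longest codeword has length at least
$$\tau_g\ge P-3\log(m/j)-\tfrac12\log\gamma-12.$$
Sum over $j$ and use $\sum_{j\le U}\log(m/j)\le U\log(em/U)\le U\log(em/K)$. ∎

#### 3) Every matrix with few rows has masked columns

**Lemma 3.** Suppose that $\lambda\ge11$ and $2K\le m\le N/22$. Let $\mu\ge\max\{m/K,\lambda\}$, and suppose that
$$u=\left\lfloor\frac{2^{-13}K\lambda}{\mu\log\mu}\right\rfloor\ge1.$$
Then every real $m\times N$ matrix has a $(u,1)$-masked pair.

*Proof.* Put $L=\log\mu$ and $n=4u$, so that
$$2^{-12}\frac{K\lambda}{\mu L}\le n\le2^{-11}\frac{K\lambda}{\mu L}.$$
Let $t=2^J$ be the largest power of two not exceeding $\max\{1,\lambda/(48L)\}$. Then $t\ge\lambda/(96L)$ and $J+1\le L$. Put $v=\lceil n/(2J+2)\rceil$.

We will use two inequalities:
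$$\left(\frac{em}v\right)^{2t-1}\frac nN\le\frac1{4t}, \tag{6}$$
$$\frac{8nm}{Kt}+4(J+1)n\le\frac K2. \tag{7}$$
If $t=1$, the left side of (6) equals $2em/N\le1/4$. If $t\ge2$, then $v\ge n/(2L)$ gives $em/v\le2^{13}\mu^4\le2^{12L}$. The left side is then at most $2^{24Lt-\lambda}\le2^{-\lambda/2}$, and $4t\le\lambda\le2^{\lambda/2}$. The left side of (7) is at most $(768+4)2^{-11}K$.

*Locked sets.* In each row, order the columns by $|\varphi_{ij}|$, breaking ties by index. Let $a\in\{1,2,4,\dots,t\}$. Say that a set $V$ of $v$ columns is *$a$-locked* by a set $I$ of $(2a-1)v$ rows if:

- each member of $V$ is the highest member of $V$ in exactly $2a-1$ rows of $I$;
- no column outside $V$ is above all of $V$ in $a$ or more rows of $I$.

A given $I$ locks at most one set. Indeed, suppose it locks distinct sets $V$ and $V'$, and let $f=|V\setminus V'|=|V'\setminus V|\ge1$. There are $(2a-1)f$ rows of $I$ in which the highest member of $V$ lies outside $V'$. In each such row, either that member is above all of $V'$, or a member of $V'\setminus V$ is above all of $V$. Each of the $2f$ columns of $V\triangle V'$ accounts for at most $a-1$ such rows. This gives $(2a-1)f\le2f(a-1)$, which is false.

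Consequently, the number of $a$-locked sets is at most
$$\binom m{(2a-1)v}\le(em/v)^{(2t-1)v}.$$

*A random starting point.* Choose disjoint sets $S_0,W_0$ uniformly at random, with $|S_0|=\lfloor K/2\rfloor$ and $|W_0|=n$. A fixed set of size $v$ lies in $W_0$ with probability at most $(n/N)^v$. There are $J+1\le t$ values of $a$. By (6), the probability that $W_0$ contains any locked set is at most $1/4$.

For $j\in W_0$, define
$$w_{ij}=\min\left\{1,\frac{\varphi_{ij}^2}{\|\boldsymbol\varphi_{i,S_0}\|_2^2}\right\}\le\frac{2\varphi_{ij}^2}{\|\boldsymbol\varphi_{i,S_0\cup\{j\}}\|_2^2},\qquad Z=\sum_i\sum_{j\in W_0}w_{ij}.$$
A random member $j$ of $W_0$ is uniformly distributed in $S_0\cup\{j\}$, conditionally on that set. Hence $\mathrm EZ\le2nm/(|S_0|+1)\le4nm/K$. By Markov's inequality, we can fix $S_0,W_0$ such that $Z\le8nm/K$ and $W_0$ contains no locked set.

*Enlarging $S_0$.* Call row $i$ *exposed* if $\max_{j\in W_0}|\varphi_{ij}|>\|\boldsymbol\varphi_{i,S_0}\|_2$. There are at most $Z$ exposed rows. The *owner* of an exposed row is its highest column in $W_0$.

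Start with $S=S_0$. An exposed row is *open* until $S$ contains its owner or a column above its owner. For $a=t,t/2,\dots,1$, perform the following round.

(a) While at least $v$ columns each own at least $2a-1$ open rows, choose a set $V$ of $v$ such columns. Choose $2a-1$ open rows owned by each, and call their union $I$. The first locking condition holds, so the second fails. Thus some column is above the owner in at least $a$ rows of $I$. This column lies outside $W_0$. Add it to $S$, which closes at least $a$ rows.

(b) Add to $S$ the columns that still own at least $2a-1$ open rows. There are at most $v-1$ of them, and all their rows become closed.

After round $a$, each column owns at most $2a-2$ open rows. In particular, no row is open at the end.

Step (a) adds at most $Z/t$ columns in the first round. A later round begins with at most $4an$ open rows, so its step (a) adds at most $4n$ columns. All steps (b) together add at most $(J+1)(v-1)<n/2$ columns. By (7),
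$$|S|\le K/2+Z/t+4Jn+n/2\le K-u.$$
Only step (b) takes columns from $W_0$, so we can choose $W\subset W_0\setminus S$ with $|W|=n/2=2u$. Enlarge $S$ to size $K-u$ using columns outside $W$.

For every row $i$ and every $j\in W$,
$$\varphi_{ij}^2\le w_{ij}\|\boldsymbol\varphi_{i,S}\|_2^2.$$
If $|\varphi_{ij}|\le\|\boldsymbol\varphi_{i,S_0}\|_2$, this follows from $S_0\subset S$. Otherwise $w_{ij}=1$ and the row is exposed, so $S$ contains an entry at least as large in magnitude. Summing shows that the sum in Definition 2 is at most $Z\le8nm/K\le m$. ∎

#### 4) Completion of the proof

Lemma 1 gives $\rho\ge\lambda/2\ge5.5$. Put $z=m/K\ge2$.

Suppose that a $(u,1)$-masked pair exists. Apply Lemma 2, and count one bit for each remaining codeword. This gives
$$\rho\ge\frac{uP}K+z-\left(1+\frac uK\right)(3\log z+18). \tag{8}$$
We use the elementary bound $3\log z\le z/2+6$. Taking $u=0$ in (8) yields $z\le2\rho+48\le11\rho$. Thus $\mu=11\rho$ satisfies $\mu\ge\max\{m/K,\lambda\}$.

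If $m>N/22$, the third inequality of (3) holds. If the integer $u$ in Lemma 3 is zero, the second holds. In the remaining case, Lemma 3 supplies a $(u,1)$-masked pair with $u\ge2^{-14}K\lambda/(\mu\log\mu)$. Then (8) gives
$$uP/K\le\rho+48\le\mu,$$
which implies the first inequality of (3). ∎

### B. Proof of Proposition 1

Since $B\ge m$, we may assume $m\le2KP$.

For part 1, Lemma 2 with $u=0$ shows that the common length is at least $P-3\log(2P)-17$. There are at least $2K$ codewords.

For part 2, put $u=K-\lceil K/P\rceil$. Any disjoint sets of the required sizes form a $(u,2P)$-masked pair, because $|W|/|S|\le2P$. Apply Lemma 2, noting that $2K-1-K/P\le U\le2K$. ∎

### C. Proof of Theorem 3

#### 1) The coarse measurements

**Lemma 4.** With probability at least $15/16$, both of the following hold.

(i) $|\Gamma(W)\setminus\Gamma(T)|>dk/2$ for all disjoint $T,W$ with $|T|\le K$ and $|W|=k$.

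(ii) $|\Gamma(V)|\ge\frac78d|V|$ for all $V$ with $|V|\le K$.

*Proof.* Reveal the choices of tests one at a time. Call a choice a collision if its test has already appeared.

For (i), reveal the choices of $T$ first. Each choice of $W$ is a collision with conditional probability at most $2^{-16}$. The probability of at least $dk/8$ collisions is therefore at most $2^{dk}2^{-2dk}\le2^{-10K\lambda}$. There are at most $(eN/K)^{2K}\le2^{5K\lambda}$ pairs $(T,W)$, so (i) fails with probability at most $2^{-5}$.

For (ii), let $|V|=w$. Since $d\ge8$, the probability of at least $dw/8$ collisions is at most
$$2^{dw}\left(\frac w{2^{17}K}\right)^{dw/8}\le2^{-dw}\left(\frac wK\right)^w.$$
Multiplying by $\binom Nw\le(eN/w)^w$ gives at most $2^{-7w}$. The sum over $w\ge1$ is below $2^{-5}$. ∎

**Lemma 5.** Assume (i) and (ii). Let $\mathbf x\in\Sigma$ have support $T$, and put $V=T\setminus\hat T$. Then $|\hat T|\le K+k-1$ and $\|\mathbf x_V\|_1\le6K\theta$.

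*Proof.* Perturbations are at most $\theta/2$, so $\mathcal A\subset\Gamma(T)$. Suppose that the algorithm adds $k$ coordinates outside $T$, and let $W$ consist of the first $k$. Each has at most $d/2$ tests that belong neither to $\Gamma(T)$ nor to an earlier member of $W$. This contradicts (i) and proves the first claim.

Call a test in $\Gamma(V)$ *quiet* if it lies outside $\mathcal A\cup\Gamma(\hat T)$. By the stopping rule, every $j\in V$ has more than $d/2$ quiet tests. The unperturbed value of a quiet test involves only entries of $\mathbf x_V$, and its magnitude is at most $3\theta/2$.

Order $V$ by decreasing $|x_j|$. Call an incidence between $j$ and a test *late* if an earlier member of $V$ belongs to that test. By (ii), the first $w$ members of $V$ have at most $dw/8$ late incidences, for every $w$. Summation by parts shows that the total weight $\sum|x_j|$ of the late incidences is at most $d\|\mathbf x_V\|_1/8$.

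The magnitude of a quiet test is at least the weight of all its incidences minus twice the weight of its late incidences. There are at most $dK$ quiet tests, so
$$\frac{3\theta}2\,dK\ge\frac d2\|\mathbf x_V\|_1-\frac d4\|\mathbf x_V\|_1.$$
This proves the second claim. ∎

#### 2) The fine measurements

Put $s=K+k-1$ and $p=K+2(k-1)$.

**Lemma 6.** With probability at least $7/8$, every $s$-sparse vector $\mathbf z$ and every set $I$ of at least $p$ rows satisfy
$$\delta\sqrt K\,\|\mathbf z\|_2\le\|\mathbf G_I\mathbf z\|_2\le\kappa\sqrt K\,\|\mathbf z\|_2. \tag{9}$$

*Proof.* The norm of an $r\times s$ standard Gaussian matrix exceeds $\sqrt r+\sqrt s+b$ with probability at most $e^{-b^2/2}$ [23]. Take $b^2=10K\lambda$, and use $r\le4K$, $s\le2K$ and $\binom Ns\le e^{2K\lambda}$. The upper bound in (9) then fails with probability at most $e^{-3}$.

For the lower bound it suffices to consider $|I|=p$. The unit sphere on each support has a $(\delta/\kappa)$-net of size at most $2s(3\kappa/\delta)^{s-1}$ [24, Prop. 2.1]. If the upper bound holds and the lower bound fails, then $\|\mathbf G_I\mathbf z\|_2\le2\delta\sqrt K$ for some $I$ and some net point $\mathbf z$.

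For fixed $I$ and $\mathbf z$, the vector $\mathbf G_I\mathbf z$ is standard Gaussian in $\mathbb R^p$. Bounding its density shows that this event has probability at most $(2\delta\sqrt{eK/p})^p\le(4\delta)^p$. Since $p-s+1=k$, the union bound gives
$$2^{4K}e^{2K\lambda}\cdot4K(3\kappa)^{2K}\cdot4^{3K}\delta^k\le2^{25K\lambda}\delta^k\le2^{-5}.$$
The two failure probabilities sum to less than $1/8$. ∎

#### 3) Error, cost and complexity

Assume the conclusions of Lemmas 4 and 6, which hold together with probability at least $3/4$.

By (9), at most $k-1$ entries of $\mathbf G\mathbf x$ exceed $\kappa\sqrt{K/k}$ in magnitude. Since $\theta\le\Delta$, no other entry saturates, and so $|I|\ge p$. Each unsaturated measurement has error at most $\Delta$, including the perturbation. Therefore
$$\|\hat{\mathbf y}_I-\mathbf G_I\mathbf x_{\hat T}\|_2\le2\sqrt K\,\Delta+\kappa\sqrt K\,\|\mathbf x_V\|_2.$$
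By Lemma 5, $|\hat T|\le s$, so the lower bound in (9) applies to the least squares problem. It gives
$$\|\hat{\mathbf x}-\mathbf x\|_2\le\frac{2\Delta+\kappa\|\mathbf x_V\|_2}\delta+\|\mathbf x_V\|_2\le\frac{2\Delta+12\kappa K\theta}\delta=\epsilon.$$

The tests use $2^{18}Kd=O(K^2\lambda/k)$ bits. Each of the $K+3(k-1)\le4K$ fine measurements uses $\lceil\log(2n_0+1)\rceil\le P+CK\lambda/k$ bits. This proves (4).

The iteration can be implemented with one counter per coordinate, visiting each of the $dN$ incidences a bounded number of times. Least squares takes $O(K^3)$ operations. ∎

### D. Proofs of Theorem 1 and Corollary 1

*Upper bound.* Apply Theorem 3 with $k=\min\{K,\lceil K\sqrt{\lambda/P}\rceil\}$. If $P\ge K^2\lambda$, then $k=1$ and $\rho\le CK\lambda$. Otherwise, $(k-1)P/K\le\sqrt{P\lambda}$ and $K\lambda/k\le\lambda+\sqrt{P\lambda}$. In both cases, and for all $N\ge2K$, we obtain a fixed-rate system with
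$$\rho\le C\left(\lambda+\min\{\sqrt{P\lambda},K\lambda\}\right). \tag{10}$$

For the term $N/K$, take $\mathbf\Phi$ to be the identity and round to multiples of $2\epsilon/\sqrt K$. The error is at most $\epsilon$. Encode index zero by one bit. Encode an index $r\ne0$ by a flag bit, a sign bit, the quotient of $|r|-1$ by $2^{\lceil P\rceil}$ in unary, and the remainder in binary. This takes at most $P+4+\sqrt K|x_j|/2$ bits. Since $\|\mathbf x\|_1\le\sqrt K$, we obtain $\rho\le N/K+5$.

*Lower bound.* Apply Theorem 2. If $\mu\ge\Psi$, then (1) is immediate. Otherwise replace $\log\mu$ by $\log\Psi$ in (3), and combine the result with $\rho\ge\lambda/2$.

Under the additional assumptions for (2), we have $\Psi\le2P$, $\sqrt{P\lambda}\le N/K$ and $P\log\Psi\le K^2\lambda$. The first term then attains the minimum in (1), and (2) follows. ∎

*Corollary 1.* Even when the support is revealed to the decoder, the Gaussian distortion rate function gives $D^*(B)\ge K2^{-2B/K}$.

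For the upper bound, scale the system in (10) to the ball of radius $r=4\sqrt{KP}$, and project its estimate onto that ball. A Chernoff bound gives
$$\Pr(\|\mathbf X\|_2>r)\le2^{K/2}e^{-r^2/4}\le2^{-4P}.$$
On this event the error is at most $2\|\mathbf X\|_2$. Since $\mathrm E\|\mathbf X\|_2^4\le3K^2$, the Cauchy–Schwarz inequality gives
$$\mathrm E\|\hat{\mathbf X}-\mathbf X\|_2^2\le(16P+7)K2^{-2P}.$$
By (10), a budget of $B$ bits allows $P=(1-o(1))B/K$ when $B/(K\lambda)\to\infty$. ∎
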